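# Non-Gaussian heterogeneity identifies linear bi-directional causal relationships from unpaired samples without valid instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that replace valid instruments by heteroscedasticity need the traits to be measured on the same individuals, but Mendelian randomization usually observes each trait in a different sample. We show that joint measurements are unnecessary when the noise is suitably non-Gaussian. We study a stable linear model with feedback, additive unmeasured confounding, and unrestricted direct effects of the instruments on all trait means. Each trait has an independent noise term whose law depends on the instruments through an unknown scalar index. Finitely many heritable confounders may depend on the instruments in the same way, and all these terms have moments of every order. For continuous instruments, we require distinct indices and cumulant functions of infinite-dimensional span. For discrete instruments, we require non-Gaussian terms that are rescaled by generic factors at sufficiently many instrument values.

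In either case, the separate conditional laws of the traits determine all ancestral relations under a faithfulness condition. They determine the absolute total effects unless a heritable confounder imitates the noise of a single trait, and they then also determine the signs under a skewness condition. For discrete instruments, without heritable confounders and with nonzero third cumulants, we construct confidence sets that locate nonzero effects at the root-$n$ rate. For two traits, these sets detect effects above order $n^{-1/6}$, and this order cannot be improved in general.

## 1 Introduction

### 1.1 Motivation

Two complex traits may affect each other, share unmeasured causes, and be influenced directly by the same genetic variants. Li, Duan and Li (2024) showed that the causal direction can be identified despite these difficulties. They obtain one effect from a plurality of valid instrumental variables (IVs). The opposite effect comes from covariance heterogeneity: the instruments change the variance of a structural error but not the covariance between the two errors.

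The second step needs no exclusion restriction, but it uses the product of the two traits. In two-sample Mendelian randomization (MR), one study records the instruments $Z$ and a trait $X$, another records $Z$ and a trait $Y$, and that product is never observed. The loss is real. We show below that, under the assumptions of Li, Duan and Li, such data cannot always reveal whether feedback exists, even if every instrument is valid for the forward effect.

This paper asks whether heterogeneity can nevertheless identify causal relationships from unpaired samples. If $X$ affects $Y$, then $Y$ contains a rescaled copy of the noise of $X$. When the instruments alter the distribution of that noise, they alter both traits in a matching way. The difficulty is to separate this match from pleiotropy and confounding when neither the noise distribution nor its dependence on the instruments is known.

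### 1.2 Prior works

Identification through heteroscedasticity was developed by Rigobon (2003) and Lewbel (2012). It was adapted to MR by Tchetgen Tchetgen, Sun and Walter (2021), Liu et al. (2023) and Ye et al. (2024). For networks with no valid instrument, Rothenhäusler et al. (2015) treated linear cyclic models, and Zou, Li and Lin (2026) developed discovery and inference for acyclic ones. Kivva et al. (2025) used changes in higher moments across environments. All these approaches observe the traits jointly.

Two-sample IV methods avoid that requirement (Angrist and Krueger, 1992; Zhao et al., 2019), but they restrict the direct effects of the instruments. One option is a plurality rule (Guo et al., 2018), which Xue and Pan (2022) applied to bi-directional MR. Another is an assumption on the distribution of the direct effects across variants (Bowden et al., 2015; Darrous et al., 2021). Most recently, Mo and Zhao (2026) identified both directional effects from summary data, assuming that the direct effects on the two traits are independent and not both Gaussian. We leave the direct effects on the means unrestricted. Our assumptions concern the noise, and we need higher cumulants by genotype instead of ordinary association statistics.

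Our use of non-Gaussianity is related to independent component analysis (Comon, 1994) and its applications with latent confounders (Hoyer et al., 2008; Salehkaleybar et al., 2020). Sturma et al. (2023) studied unpaired data by separating the sources within each multivariate sample and then matching their distributions. Here each sample contains a single trait, so the sources must be separated by other means.

### 1.3 Our contributions

First, we prove a uniqueness theorem for the instrument-dependent sources of variation in a linear system (Theorem 1). The sources must be conditionally independent, have all moments, and each depend on the instruments through one index. Unpaired data then determine their number and the traits that each one reaches, in either of two settings:

- **Continuous instruments.** The indices have pairwise non-proportional gradients, and each source has cumulant functions of infinite-dimensional span. Two instruments can suffice for any number of sources.
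- **Discrete instruments.** Each of the $r$ sources is rescaled by generic factors at $2r^2+2r+2$ instrument values. The result holds for every choice of sources that contribute a non-Gaussian term to some trait.

Second, we deduce identification of causal relationships among any number of traits in a stable system. Absolute total effects are identified if no heritable confounder imitates a one-dimensional noise term, and skewness then gives all signed direct effects (Theorem 2). Ancestral relations are identified among faithful models even when such imitation occurs (Theorem 3). No instrument has to be valid, and the error covariance may vary with the instruments.

Third, we give confidence sets and a consistent discovery procedure for discrete instruments, when there are no heritable confounders and the third cumulants are nonzero (Theorem 4). For two traits, we establish the detection boundary $n^{-1/6}$, with the lower bound proved when the outcome has a Gaussian component (Theorem 5).

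### 1.4 Organization

Section 2 describes the model. Section 3 contains the identification results and examples showing their limits. Section 4 treats inference, and Section 5 discusses what remains open. Proofs appear in the supplementary material that follows.

For a vector or matrix $A$, we write $|A|$ for its entrywise absolute value and $A^{\circ q}$ for its entrywise $q$th power. Constants count as Gaussian random variables.

## 2 Model set-up

Let $V=(V_1,\ldots,V_d)^{\mathrm T}$ collect $d\ge2$ traits, and let the instruments $Z$ take values in $\mathcal Z\subseteq\mathbb R^p$. We consider the structural equations

$$
V=BV+\pi(Z)+\xi(U)+G+S_1+\cdots+S_r,\qquad r\ge d. \tag{1}
$$

The matrix $B$ of direct effects has zero diagonal. We assume that it is *stable*, meaning that $|B|$ has spectral radius less than one. Every acyclic model is stable. For $V=(X,Y)^{\mathrm T}$, we have $B_{21}=\beta_{X\to Y}$ and $B_{12}=\beta_{Y\to X}$, and stability means $|\beta_{X\to Y}\beta_{Y\to X}|<1$.

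The functions $\pi$ and $\xi$ are arbitrary, and the confounder $U$ is independent of $Z$. Given $Z$, the variables $U,G,S_1,\ldots,S_r$ are mutually independent. The vector $G$ is conditionally centered Gaussian, with a covariance matrix that may be zero and may depend on $Z$ in any way.

We call the random vectors $S_j\in\mathbb R^d$ *sources*. Given $Z=z$, source $j$ has law $P_j(\theta_j(z))$. Here $\theta_j$ is an unknown real-valued *index*, and $P_j(\cdot)$ is an unknown family of laws indexed by an open interval. All moments of $P_j(\theta)$ are finite and real analytic in $\theta$.

For $j\le d$, only the $j$th coordinate of $S_j$ can be nonzero, and we call $S_j$ the *own noise* of trait $j$. The other sources are *heritable confounders*, whose coordinates may be dependent in any way. Confounders that depend on $Z$ only through their mean or through a Gaussian component are already covered by $\pi$, $\xi$ and $G$.

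Model (1) permits more general pleiotropy and confounding than the model of Li, Duan and Li (2024). It is more restrictive about the noise, for which they require only conditional mean independence and finite variance.

Define the matrix of total effects by

$$
T_{ki}=\{(I-B)^{-1}\}_{ki}\big/\{(I-B)^{-1}\}_{ii}.
$$

The denominator is nonzero by Lemma S3. For $k\ne i$, $T_{ki}$ is the change in $V_k$ per unit of an intervention that sets $V_i$. Scaling the rows of $T^{-1}$ to have unit diagonal recovers $I-B$. For two traits, $T_{21}=\beta_{X\to Y}$ and $T_{12}=\beta_{Y\to X}$.

We observe a separate sample of $(Z,V_k)$ for each $k$. Two models are *equivalent* if they give the same law of $V_k$ given $Z=z$, for every $k$ and $z$.

Let $\kappa_{kjq}(\theta)$ be the $q$th cumulant of the $k$th coordinate of $(I-B)^{-1}S_j$ at index value $\theta$. For own noise,

$$
\kappa_{kjq}=T_{kj}^{\,q}\,\kappa_{jjq},\qquad j\le d. \tag{2}
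$$

**Lemma 1.** *For every $k$ and every $q\ge3$, the conditional laws of $V_k$ given $Z$ determine the function*

$$
C_{kq}(z)=\sum_{j=1}^r\kappa_{kjq}\{\theta_j(z)\} \tag{3}
$$

*up to an additive constant.*

Our identification arguments use the data only through (3). They therefore also apply if the law of $U$ differs between samples, or if the traits carry additive measurement errors independent of everything else.

To see why (3) is informative, take $r=d=2$, and write $a=\beta_{X\to Y}$ and $b=\beta_{Y\to X}$. For a candidate effect $c$,

$$
C_{2q}-c^qC_{1q}=(a^q-c^q)\,\kappa_{11q}(\theta_1)+(1-b^qc^q)\,\kappa_{22q}(\theta_2).
$$

At $c=a$, all these functions depend on $z$ through the same scalar index. The results below show when other models cannot reproduce this structure.

## 3 Identification of causal effects and directions

Section 3.1 establishes uniqueness of the sources. Sections 3.2 and 3.3 apply it to effects and directions, and Section 3.4 examines the conditions.

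### 3.1 Source identification

**Definition 1.** A family of functions is *negligible* if its linear span is finite-dimensional.

1. Source $j$ *reaches* trait $k$ if $(\kappa_{kjq})_{q\ge3}$ is not negligible.
2. Source $j$ is *aligned* with $m\in\mathbb R^d\setminus\{0\}$ if $(m_l^q\kappa_{kjq}-m_k^q\kappa_{ljq})_{q\ge3}$ is negligible for all $k,l$.
3. The own noise of trait $j$ is *skewed* if $(\kappa_{jjq})_{q=3,5,7,\ldots}$ is not negligible.

Alignment says that the contributions of a source to the traits have the cumulants of multiples of one scalar variable, apart from negligible terms. By (2), the own noise of trait $j$ is aligned with the $j$th column of $T$.

**Example 1.** Let $S_j=\theta_j(Z)\varepsilon_j$, where $\theta_j>0$ and $\varepsilon_j$ is independent of $Z$. We call (1) a *scale model* if all sources have this form. Then $\kappa_{kjq}(\theta)=\theta^q\kappa_{kjq}(1)$, so such a family is negligible exactly when all but finitely many of its members vanish. As shown in Section S1, source $j$ reaches trait $k$ if and only if the $k$th coordinate of $(I-B)^{-1}\varepsilon_j$ is non-Gaussian. Gamma noise is skewed.

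**Example 2.** Let the own noise of a trait be Gaussian noise plus a nonzero multiple of an independent Bernoulli variable with success probability $\theta_j(Z)$. For $q\ge3$, its $q$th cumulant is a polynomial of degree $q$ in $\theta_j$. This noise is not a scale family, but it reaches its trait and is skewed.

Call a model *smooth* if $\mathcal Z$ is open and all indices are infinitely differentiable. Our first condition applies to continuous instruments.

**Assumption 1.** The model is smooth, and each source reaches at least one trait. At some point of $\mathcal Z$, the gradients $\nabla\theta_1,\ldots,\nabla\theta_r$ are pairwise linearly independent.

Only pairwise independence is needed, so $p=2$ is allowed for any $r$. The alternative condition covers genetic variants.

**Assumption 1′.** The model is a scale model, and each source reaches at least one trait. There is a set $\mathcal Z^*\subseteq\mathcal Z$ of $2r^2+2r+2$ points, with a member $z_0$, such that the ratios

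$$
\theta_j(z)/\theta_j(z_0),\qquad j\le r,\quad z\in\mathcal Z^*\setminus\{z_0\},
$$

are algebraically independent over $\mathbb Q$.

The last requirement excludes a Lebesgue null set of scale factors. That set does not depend on the causal effects or on any noise distribution. Three variants give 27 genotypes, which is enough for $r\le3$ and almost every table of scale factors. If $\theta_j(z)=\exp(\nu_j^{\mathrm T}z)$ on $\{0,1,2\}^p$, the requirement holds for almost all $\nu_1,\ldots,\nu_r$ once $p\ge2r^2+2r+1$.

A *competitor* is an equivalent model of the same type, smooth or scale, that meets at least one of the following conditions:

- it has at most $r$ sources, with no further restriction;
- it satisfies the same assumption as the true model, with any number of sources.

A quantity is *identifiable* if it has the same value in every competitor. In particular, $r$ need not be known.

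**Theorem 1.** *Suppose that Assumption 1 or Assumption 1′ holds. Then every competitor has exactly $r$ sources. There is a permutation $\tau$ of $\{1,\ldots,r\}$ such that source $j$ of the true model and source $\tau(j)$ of the competitor reach the same traits and are aligned with the same vectors.*

The two cases have different proofs. For continuous instruments, distinct indices admit only a finite-dimensional space of additive functional relations, whereas equivalence supplies a relation at every cumulant order. For discrete instruments, we treat the order $q$ as a real variable and separate the sources through identities between exponential sums.

### 3.2 Causal effect identification

**Theorem 2.** *Suppose that Assumption 1 or Assumption 1′ holds, and that no heritable confounder is aligned with any vector. Then $|T|$ is identifiable. If every own noise is also skewed, then $T$ and $B$ are identifiable.*

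The alignment condition is vacuous when $r=d$. It also permits heritable confounders whose contributions to the traits have different shapes. For example, suppose that a scale source contributes a gamma variable to $X$ and a uniform variable to $Y$, with any dependence between them. Alignment with $m$ would force $m_2=0$ at large odd orders and then $m_1=0$ at large even orders. This source is therefore not aligned.

**Corollary 1.** *Consider a scale model with two traits and no heritable confounder. Suppose that both own noises are non-Gaussian and that their scale factors are generic, in the sense of Assumption 1′, at 14 instrument values. Then separate samples of $(Z,X)$ and $(Z,Y)$ identify $|\beta_{X\to Y}|$ and $|\beta_{Y\to X}|$. They thus distinguish no causation, each of the two one-way relationships, and feedback. If both noises are skewed, they also identify the signs.*

An aligned confounder can prevent identification of an effect even with paired data. Suppose that $X$ affects $Y$ with slope $a$ and there is no feedback. If a heritable confounder equals $(1,c-a)^{\mathrm T}$ times a scalar variable, it can exchange roles with the own noise of $X$. The result is a model with slope $c$ and the same joint law. This is the ambiguity described by Hoyer et al. (2008).

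### 3.3 Causal direction identification

Directions can be recovered despite aligned confounders. Draw an edge $i\to k$ when $B_{ki}\ne0$. We call a model *faithful* if every source that reaches a trait also reaches all descendants of that trait. This excludes cancellation along different paths.

**Theorem 3.** *Suppose that Assumption 1 or Assumption 1′ holds and the model is faithful. For $i\ne k$, trait $i$ is an ancestor of trait $k$ if and only if every source that reaches $i$ also reaches $k$. Every faithful competitor has the same ancestral relations as the true model.*

For two traits, the ancestral relations give the causal direction, including whether there is feedback. Reading ancestry from the supports of sources is familiar from paired data (Salehkaleybar et al., 2020). Theorem 1 makes those supports available from unpaired data.

### 3.4 Limits of identification

**Proposition 1.** *The following statements hold for two traits.*

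*(a) There are Gaussian models that satisfy Assumption 1 of Li, Duan and Li (2024), have every instrument valid for $X\to Y$, and are all equivalent, while $\beta_{Y\to X}$ ranges over $[-1/2,1/2]$.*

*(b) There are two equivalent smooth models with $r=2$, non-Gaussian own noises and independent index gradients, such that $\beta_{Y\to X}$ is zero in one and nonzero in the other.*

*(c) If $r=2$ and both own noises are conditionally symmetric about zero, there is an equivalent model with $B$ replaced by $-B$.*

*(d) Every model is equivalent to one with $B=0$ if the latter may have more sources and zero own noise. If $\mathcal Z$ is finite, every model is also equivalent to one with $B=0$ and $r=2$, once the scale restriction is dropped.*

Part (a) shows that plurality and covariance heterogeneity do not suffice for unpaired samples. Part (b) shows that, outside scale models, non-Gaussianity cannot replace the infinite-dimensional span. Part (c) explains the need for asymmetry. Part (d) locates the substantive assumption: each trait must have instrument-dependent variation of its own.

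## 4 Proposed method

In this section we consider scale models with $r=d$ and finite $\mathcal Z$. The terms $\pi(Z)$, $\xi(U)$ and $G$ remain in the model.

### 4.1 Causal inference method

Fix an integer $Q\ge3$. We observe $d$ independent samples, the $k$th consisting of $n$ independent copies of $(Z,V_k)$. In each sample, every $z\in\mathcal Z$ has positive probability, and the conditional law of $V_k$ is continuous with $2Q$ finite moments.

Write $\gamma_{jq}=\kappa_{jjq}(1)$, and collect $B$, the values $\theta_j(z)$ and the numbers $\gamma_{j3},\ldots,\gamma_{jQ}$ in a parameter $\psi$. For a reference value $z_*\in\mathcal Z$, the difference between the $q$th conditional cumulants of $V_k$ at $z$ and $z_*$ is

$$
F_{kq}(z;\psi)=\sum_{j=1}^dT_{kj}^{\,q}\,\gamma_{jq}\{\theta_j(z)^q-\theta_j(z_*)^q\}. \tag{4}
$$

Let $F(\psi)$ be the vector of these $J=d(Q-2)(|\mathcal Z|-1)$ contrasts. Let $\Psi$ be a compact set of parameters with stable $B$ and positive scale factors, and assume that it contains the true value $\psi^*$.

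**Algorithm 1.**

1. Estimate each contrast in (4) by the difference $\widehat F_{kq}(z)$ of two sample cumulants. Compute its delta-method standard error $\widehat s_{kq}(z)/\sqrt n$.
2. Let $\widehat\Psi(\alpha)$ contain those $\psi\in\Psi$ for which every contrast satisfies
$$
|F_{kq}(z;\psi)-\widehat F_{kq}(z)|\le\Phi^{-1}\{1-\alpha/(2J)\}\,\widehat s_{kq}(z)/\sqrt n,
$$
where $\Phi$ is the standard normal distribution function.
3. Report $\{T_{ki}(\psi):\psi\in\widehat\Psi(\alpha)\}$ as the confidence set for $T_{ki}$.
4. Declare that trait $i$ has a nonzero total effect on trait $k$ if $T_{ki}(\psi)\ne0$ for all $\psi\in\widehat\Psi(1/n)$.

Each study needs to release only the summaries in step 1.

### 4.2 Theoretical guarantees

**Theorem 4.** *Consider the setting of Section 4.1.*

*(a) With no identification assumption, $\liminf_{n\to\infty}\operatorname{pr}\{\psi^*\in\widehat\Psi(\alpha)\}\ge1-\alpha$.*

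*(b) Suppose that Assumption 1′ holds and $\gamma_{j3}\ne0$ for all $j$. There is a finite $Q_0$, depending on $B$ and the noise laws, such that for $Q\ge Q_0$,*

$$
\sup_{\psi\in\widehat\Psi(\alpha)}\ \max_{k,i}\big|T_{ki}(\psi)^3-T_{ki}(\psi^*)^3\big|=O_p(n^{-1/2}),
$$

*where the supremum of an empty set is zero. With probability tending to one, step 4 selects exactly the nonzero total effects.*

The confidence sets therefore have radius $O_p(n^{-1/2})$ around a nonzero effect and $O_p(n^{-1/6})$ around a zero effect. The slower rate is a feature of the problem, as we now show.

Take two traits satisfying the conditions of Theorem 4(b), with $\beta_{X\to Y}=0$. Write the reduced form as

$$
X=N_X+\eta_1+b\eta_2,\qquad Y=N_Y+a\eta_1+\eta_2, \tag{5}
$$

where $a=0$, the $\eta_j$ are the own noises, and $(N_X,N_Y)$ collects the other terms. Let $\mathcal P_a$ be the model obtained by changing only $a$ in (5).

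Let $\mathcal P'_a$ be obtained from $\mathcal P_a$ by replacing $\eta_1$, in the equation for $Y$ only, with a conditionally independent Gaussian variable of the same conditional mean and variance. That variable can be absorbed into $\pi$ and $G$. Hence $\beta_{X\to Y}=a$ under $\mathcal P_a$, whereas $\beta_{X\to Y}=0$ under $\mathcal P'_a$.

**Theorem 5.** *In this setting, let $a_n\to0$.*

*(a) Consider the test that rejects when no member of $\widehat\Psi(\alpha)$ has $T_{21}=0$. Its limiting rejection probability is at most $\alpha$ under $\mathcal P'_{a_n}$. If $n^{1/6}|a_n|\to\infty$, its power under $\mathcal P_{a_n}$ tends to one.*

*(b) Suppose that the contribution of $G$ to $N_Y$ has positive variance at every $z$. If $n^{1/6}a_n\to0$, the total variation distance between the laws of the data under $\mathcal P_{a_n}$ and $\mathcal P'_{a_n}$ tends to zero. No test can then distinguish the two sequences.*

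## 5 Discussion

Under Assumption 1 or 1′ and the conditions of Theorems 2 and 3, causal relationships in a confounded linear feedback system can be learned with neither a valid instrument nor a joint observation of two traits. The information lies in how the instruments change the shape of each trait's distribution.

The results are theoretical, and we report no simulation or data analysis. High-order sample cumulants are noisy, our bound on $Q_0$ is large, and Algorithm 1 requires a nonconvex search. A small $Q$ preserves asymptotic coverage but may give wide sets. The assumptions also refer to the scale on which the traits are recorded, and they do not cover thresholded binary traits.

Several questions remain. We have not shown that $2r^2+2r+2$ is the smallest sufficient number of instrument values. Our inference results do not cover continuous instruments or heritable confounders. It would also be useful to pool the information from many variants with weak effects on the noise.

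## Supplementary material

### S1 Preliminary facts

*Proof of Lemma 1.* Multiply (1) by $(I-B)^{-1}$. The conditional characteristic function of $V_k$ is a product of a factor due to $U$, a Gaussian factor that includes the mean, and one factor for each source. The factor due to $U$ does not depend on $z$ and is nonzero near the origin. It cancels from the ratio of the characteristic functions at $z$ and $z'$. The logarithm of this ratio is smooth near the origin, and its $q$th derivative there is $\mathrm i^q\{C_{kq}(z)-C_{kq}(z')\}$ for $q\ge3$. ∎

We use two classical facts.

**(F1)** A non-Gaussian variable $\varepsilon$ with all moments finite has infinitely many nonzero cumulants.

Otherwise its moments are the derivatives at zero of $\exp\{P(t)\}$ for a polynomial $P$. The series for $E\cosh(t\varepsilon)$ then converges for all $t$, so the characteristic function is $\exp\{P(\mathrm it)\}$. The theorem of Marcinkiewicz (1939) states that a characteristic function of this form has $\deg P\le2$, a contradiction. This also proves the claim in Example 1.

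**(F2)** If $w_1,\ldots,w_m$ are distinct real numbers and the real coefficients $a_s$ are not all zero, then $\sum_{s=1}^ma_se^{\lambda w_s}$ has at most $m-1$ real zeros in $\lambda$.

This follows by induction: divide by one exponential, differentiate, and apply Rolle's theorem.

### S2 Two separation lemmas

The first lemma is the classical finite-rank property of webs, proved by Abel's method (Blaschke and Bol, 1938; Pereira and Pirio, 2015). We include a proof.

**Lemma S1.** *Let $\omega_1,\ldots,\omega_L$, with $L\ge2$, be smooth functions on an open ball $O$ whose gradients are pairwise linearly independent at every point. Consider tuples of smooth functions $f_l$ on $\omega_l(O)$ for which $\sum_lf_l\circ\omega_l$ is constant. These tuples form a space of dimension at most $L^2$.*

*Proof.* Fix $i$. At each point, put $w_i=\nabla\omega_i$. For $l\ne i$, let $w_l$ be the component of $\nabla\omega_i$ orthogonal to $\nabla\omega_l$.

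Evaluate the $L$th derivative of $\sum_lf_l\circ\omega_l$, which is zero, on $(w_1,\ldots,w_L)$. By the chain rule, the coefficient of $f_l^{(L)}\circ\omega_l$ is $\prod_m\langle\nabla\omega_l,w_m\rangle$. This is zero for $l\ne i$ and positive for $l=i$. Thus $f_i^{(L)}\circ\omega_i$ is a linear combination of the entries of

$$
R=(f_l^{(s)}\circ\omega_l)_{1\le l\le L,\ 0\le s<L},
$$

with smooth coefficients that do not depend on the tuple.

It follows that $R$ satisfies a fixed homogeneous linear differential equation along each segment in $O$. Its value at the center, a vector in $\mathbb R^{L^2}$, therefore determines the tuple. ∎

The second lemma is the counterpart for finitely many instrument values.

**Lemma S2.** *Let $\theta_1,\ldots,\theta_r$ and $\mathcal Z^*$ be as in Assumption 1′. Let $\tilde\theta_1,\ldots,\tilde\theta_{\tilde r}$, with $\tilde r\le r$, be arbitrary positive functions on $\mathcal Z^*$. Call $(c,\tilde c)\in\mathbb R^{r+\tilde r}$ a relation of order $q$ if*

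$$
\sum_jc_j\theta_j^q-\sum_l\tilde c_l\tilde\theta_l^q\quad\text{is constant on }\mathcal Z^*.
$$

*Suppose that nonzero relations exist for at least $(2r+1)!$ orders. Then there are a set $\mathcal G\subseteq\mathcal Z^*\setminus\{z_0\}$ of at least $r+2$ points and a set $\mathcal E$ of fewer than $(2r)!$ orders with the following property. For each $z\in\mathcal G$, there are disjoint subsets $L_1(z),\ldots,L_r(z)$ of $\{1,\ldots,\tilde r\}$ such that every relation of every order $q\notin\mathcal E$ satisfies*

$$
c_j\theta_j(z)^q=\sum_{l\in L_j(z)}\tilde c_l\tilde\theta_l(z)^q,\qquad j=1,\ldots,r. \tag{S1}
$$

*Proof.* Rescale all the functions to equal one at $z_0$, and put $u_j=\log\theta_j$ and $\tilde u_l=\log\tilde\theta_l$. The numbers $u_j(z)$ with $z\ne z_0$ are linearly independent over $\mathbb Q$, because an integer relation among them would give a polynomial relation among the $\theta_j(z)$.

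*Step 1: a basis of rows.* For real $\lambda$, let $E(\lambda)$ be the matrix with rows

$$
e_z(\lambda)=\big(1,\ e^{\lambda u_1(z)},\ldots,e^{\lambda u_r(z)},\ e^{\lambda\tilde u_1(z)},\ldots,e^{\lambda\tilde u_{\tilde r}(z)}\big),\qquad z\in\mathcal Z^*.
$$

It has $N=1+r+\tilde r\le2r+1$ columns. A relation of order $q$ gives a vector $(c_0,c,-\tilde c)$ in the kernel of $E(q)$. Each $N\times N$ minor is thus an exponential sum with at most $N!$ terms and at least $N!$ zeros. By (F2), it vanishes identically.

Let $s$ be the largest rank of $E(\lambda)$, so that $s\le2r$. Since the row $e_{z_0}$ is nonzero, we can choose a set $\mathcal Z_0$ of $s$ rows, including $z_0$, with an $s\times s$ minor $\Delta(\lambda)$ that is not identically zero. Let $\mathcal E$ be the set of zeros of $\Delta$. By (F2), $|\mathcal E|<(2r)!$.

*Step 2: good points.* Let $W$ be the $\mathbb Q$-span of all $u_j(z)$ and $\tilde u_l(z)$ with $z\in\mathcal Z_0$. Let $W_0$ be the span of the $u_j(z)$ alone, again with $z\in\mathcal Z_0$. Then

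$$
\dim_{\mathbb Q}(W/W_0)\le(s-1)\tilde r\le(2r-1)r.
$$

Call $z\in\mathcal Z^*\setminus\mathcal Z_0$ *good* if $0,u_1(z),\ldots,u_r(z)$ are distinct modulo $W$. At each point outside $\mathcal Z_0$ that is not good, choose a difference of two of these numbers that lies in $W$. The chosen differences are linearly independent modulo $W_0$, so there are at most $(2r-1)r$ of them. The set $\mathcal G$ of good points therefore has size at least

$$
2r^2+2r+2-2r-(2r-1)r=r+2.
$$

*Step 3: splitting a good row.* Fix $z\in\mathcal G$. For a coset $A\in\mathbb R/W$, obtain $e_z^A$ from $e_z$ by replacing with zero every entry whose exponent is not in $A$.

Every minor of size $s+1$ on the rows $\mathcal Z_0\cup\{z\}$ vanishes identically. It is the sum over $A$ of the corresponding minors with $e_z$ replaced by $e_z^A$. All exponents in the summand indexed by $A$ lie in $A$. Different cosets are disjoint, so (F2) shows that each summand vanishes identically.

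For $q\notin\mathcal E$, the rows indexed by $\mathcal Z_0$ have rank $s$. Hence $e_z^A(q)$ lies in their span and annihilates the kernel of $E(q)$. Take $A=u_j(z)+W$ and $L_j(z)=\{l:\tilde u_l(z)\in A\}$. Because $z$ is good, this gives (S1), and the sets $L_j(z)$ are disjoint. ∎

### S3 Proof of Theorem 1

Mark the quantities of the competitor with tildes. It suffices to treat $\tilde r\le r$. Indeed, a competitor with $\tilde r>r$ satisfies the assumption itself, and exchanging the two models then gives a contradiction.

By Lemma 1, for all $k$ and $q\ge3$,

$$
\sum_j\kappa_{kjq}\circ\theta_j-\sum_l\tilde\kappa_{klq}\circ\tilde\theta_l\quad\text{is constant}. \tag{S2}
$$

We show that $\tilde r=r$, and that there are a permutation $\tau$ and diffeomorphisms $g_j$ between open intervals such that

$$
(\kappa_{kjq}-\tilde\kappa_{k\tau(j)q}\circ g_j)_{q\ge3}\quad\text{is negligible for all }k,j. \tag{S3}
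$$

This implies the theorem. Negligibility is preserved when two families are added, when each member is multiplied by its own constant, and when all members are composed with a diffeomorphism. For analytic functions, it is also unaffected by restriction to a subinterval. Thus (S3) transfers reach and alignment in both directions.

*Under Assumption 1.* Start with a ball on which the true gradients are pairwise independent. Shrink it finitely many times, so that each competitor gradient is either identically zero or nowhere zero, and each pair among all the gradients is either everywhere dependent or everywhere independent. Competitor indices with zero gradient contribute constants to (S2) and can be set aside.

Proportionality of gradients partitions the remaining indices into classes, and the true indices lie in different classes. Choose a representative of each class, taking $\theta_j$ in the class that contains it. After shrinking the ball again, the constant rank theorem expresses each index as a smooth function, with nonzero derivative, of its representative.

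Group the terms of (S2) by class and apply Lemma S1. For each $j$, we obtain a finite-dimensional space $\mathcal A_j$, which does not depend on $k$ or $q$, such that

$$
\kappa_{kjq}-\sum_{l\in L_j}\tilde\kappa_{klq}\circ h_l\in\mathcal A_j.
$$

Here $L_j$ lists the competitor indices in the class of $\theta_j$, and $\tilde\theta_l=h_l\circ\theta_j$. Source $j$ reaches some trait, so $L_j$ is nonempty. The $r$ sets $L_j$ are disjoint and $\tilde r\le r$. Hence $\tilde r=r$ and each $L_j$ is a singleton, which proves (S3).

*Under Assumption 1′.* By (S2), the numbers $c_j=\kappa_{kjq}(1)$ and $\tilde c_l=\tilde\kappa_{klq}(1)$ form a relation of order $q$ for each $k$. For each $j$, there is a $k$ such that $c_j\ne0$ at infinitely many orders. Lemma S2 therefore applies.

Fix $z\in\mathcal G$. Using (S1) at an order outside $\mathcal E$ with $c_j\ne0$ shows that $L_j(z)$ is nonempty. As before, $\tilde r=r$ and $L_j(z)=\{\tau(j)\}$ for a permutation $\tau$. Put $g_j(\theta)=\theta\,\tilde\theta_{\tau(j)}(z)/\theta_j(z)$. By (S1), the functions in (S3) vanish for all $q\notin\mathcal E$, so they form a negligible family. ∎

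### S4 Proofs of Theorems 2 and 3

The next lemma assigns columns to traits. Stability and cycle products were used for this purpose by Lacerda et al. (2008) and Rothenhäusler et al. (2015).

**Lemma S3.** *If $B$ is stable, then $T$ is well defined, and $\prod_j|T_{\tau(j)j}|<1$ for every permutation $\tau$ other than the identity. In particular, $\det T^{\circ q}\to1$ as $q\to\infty$. If $\tilde B$ is also stable and $|T_{\cdot j}|=c_j|\tilde T_{\cdot\tau(j)}|$ for all $j$, then $\tau$ is the identity and every $c_j=1$.*

*Proof.* The vector $w=(I-|B|)^{-1}\mathbf 1$ is positive and satisfies $|B|w<w$ entrywise. Let $x$ be the $i$th column of $(I-B)^{-1}$. For $k\ne i$, we have $x_k=(Bx)_k$, and so

$$
|x_k|/w_k<\max_l|x_l|/w_l.
$$

The maximum is therefore attained only at $i$. Thus $x_i\ne0$ and $|T_{ki}|<w_k/w_i$ for $k\ne i$. Multiplying these inequalities proves the product bound, and expanding the determinant gives its limit.

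For the last claim, row $\tau(j)$ gives $c_j=|T_{\tau(j)j}|$, and row $j$ gives $c_j|\tilde T_{j\tau(j)}|=1$. If $\tau$ were not the identity, the first equation would give $\prod_jc_j<1$ and the second would give $\prod_jc_j>1$. ∎

*Proof of Theorem 2.* Each own noise of a competitor is aligned with the corresponding column of $\tilde T$. By Theorem 1 and the hypothesis on the confounders, it must be matched with a true own noise. Hence $\tau$ permutes $\{1,\ldots,d\}$.

Fix $j\le d$ and put $m=\tilde T_{\cdot\tau(j)}$. True source $j$ is aligned with $m$. By (2), the functions

$$
(m_k^q-m_j^qT_{kj}^{\,q})\,\kappa_{jjq},\qquad k\le d,\quad q\ge3,
$$

lie in one finite-dimensional space. Since the source reaches some trait, we can choose $q$ with $\kappa_{jjq}$ outside that space. Then $m_k^q=m_j^qT_{kj}^{\,q}$ for all $k$, and $m_j\ne0$ because $m\ne0$.

Lemma S3 now shows that $\tau(j)=j$ for $j\le d$ and $|\tilde T|=|T|$. If the own noises are skewed, $q$ can be chosen odd. This gives $\tilde T=T$, and hence $\tilde B=B$. ∎

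Corollary 1 is the case $r=d=2$, combined with (F1).

*Proof of Theorem 3.* If $i$ is an ancestor of $k$, faithfulness gives the stated inclusion. Conversely, suppose that the inclusion holds. The own noise of $i$ reaches some trait, so by (2) it reaches $i$. It therefore reaches $k$, which implies $T_{ki}\ne0$. The series $(I-B)^{-1}=\sum_{s\ge0}B^s$ then shows that there is a directed path from $i$ to $k$.

By Theorem 1, the sources of a competitor reach the same nonempty sets of traits as the true sources. The same criterion thus applies to every faithful competitor and gives the same answer. ∎

### S5 Proof of Proposition 1

Because $\pi$, $\xi$ and the covariance of $G$ are arbitrary, the reduced-form term $(I-B)^{-1}\{\pi(Z)+\xi(U)+G\}$ can be held fixed when $B$ is changed. We do so in parts (c) and (d).

(a) Let $Z$ be bounded and centered, with invertible covariance matrix. Let $\delta\in\mathbb R^p$ have no zero entry, and choose $c>0$ so that $v(Z)=1+cZ_1\in[1/2,3/2]$. For $|b|\le1/2$, set

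$$
X=\delta^{\mathrm T}Z+\eta+b\zeta,\qquad Y=(\delta^{\mathrm T}Z+\eta)/2+\zeta.
$$

Given $Z$, let $\eta$ and $\zeta$ be independent centered Gaussian variables with variances

$$
\frac{1-b^2v(Z)}{1-b^2/4}\qquad\text{and}\qquad\frac{v(Z)-1/4}{1-b^2/4}.
$$

The conditional variances of $X$ and $Y$ are $1$ and $v(Z)$ for every $b$, so these models are equivalent. Their structural equations are

$$
Y=X/2+(1-b/2)\zeta,\qquad X=bY+(1-b/2)(\delta^{\mathrm T}Z+\eta).
$$

Every instrument is valid for $X\to Y$, which gives the enhanced plurality rule. Also $E(\zeta^2Z)\ne0$, which gives covariance heterogeneity.

(b) Let $\mathcal Z=\{z\in\mathbb R^2:z_1>z_2>0\}$. In one model, $X$ and $Y$ are conditionally independent Poisson variables with means $Z_1$ and $Z_2$. In the other, $Y$ is unchanged and $X$ equals $Y$ plus an independent Poisson variable with mean $Z_1-Z_2$.

(c) Replacing $B$ by $-B$ changes only the signs of the off-diagonal entries of $(I-B)^{-1}$. By symmetry and conditional independence, the law of each trait is unchanged.

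(d) For the first claim, take zero own noise and treat every $(I-B)^{-1}S_j$ as a heritable confounder. For the second, give trait $k$ an independent own noise whose law at $z$ is that of the $k$th coordinate of $(I-B)^{-1}\sum_jS_j$. To place these laws in an analytic family, choose an injective index $\theta$ on $\mathcal Z$. At index value $t$, mix the laws with weights proportional to $\prod_{z'\ne z}\{t-\theta(z')\}^2$. ∎

### S6 Proofs of Theorems 4 and 5

Choose $Q_0$ so that, for each $j$, there are at least $(2d+1)!$ orders $q\in[3,Q_0]$ at which $\gamma_{jq}\ne0$ and $T^{\circ q}$ is invertible in the true model. This is possible by (F1) and Lemma S3.

**Lemma S4.** *Under the conditions of Theorem 4(b), there are a constant $C$ and a neighborhood of $\psi^*$ such that, for all $\psi\in\Psi$ and all $\psi'$ in that neighborhood,*

$$
\|T(\psi)^{\circ3}-T(\psi')^{\circ3}\|\le C\,\|F(\psi)-F(\psi')\|.
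$$

*Proof.* Otherwise there are $\psi_m\in\Psi$ and $\psi'_m\to\psi^*$ that violate the inequality with $C=m$. The left side is bounded. Along a subsequence, therefore, $\psi_m\to\tilde\psi\in\Psi$ with $F(\tilde\psi)=F(\psi^*)$.

*Step 1: the two limits agree at the good points.* Apply Lemma S2 to $\psi^*$ and $\tilde\psi$. For each $j$, choose $q\in[3,Q]\setminus\mathcal E$ with $\gamma_{jq}\ne0$. At every $z\in\mathcal G$, (S1) shows that the sets $L_j(z)$ are singletons and that the matched columns of $|T|$ and $|\tilde T|$ are proportional. Lemma S3 gives $L_j(z)=\{j\}$. Taking $k=j$ in the relation yields

$$
\gamma_{jq}\theta_j(z)^q=\tilde\gamma_{jq}\tilde\theta_j(z)^q,\qquad z\in\mathcal G.
$$

Thus $\tilde\theta_j/\theta_j$ is constant on $\mathcal G$.

Fix $z^\circ\in\mathcal G$. For any parameter, define the coordinates

$$
w_j(z)=\log\{\theta_j(z)/\theta_j(z^\circ)\}\quad(z\in\mathcal G),\qquad c_{kjq}=T_{kj}^{\,q}\gamma_{jq}\theta_j(z^\circ)^q.
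$$

In these coordinates,

$$
F_{kq}(z)-F_{kq}(z^\circ)=H_{kqz}(c,w):=\sum_jc_{kjq}\{e^{qw_j(z)}-1\}.
$$

We have shown that $\tilde\psi$ and $\psi^*$ have the same $w$. For every $q\ge3$, the true functions $1,\theta_1^q,\ldots,\theta_d^q$ are linearly independent on $\mathcal G$. Indeed, after normalization at $z_0$, each of their maximal minors is a nonzero integer polynomial in algebraically independent numbers. It follows that the two parameters also have the same $c$. Call the common point $(c^*,w^*)$.

*Step 2: the derivative of $H$ at $(c^*,w^*)$ is injective.* A direction $(A,v)$ in its kernel has $v_j(z^\circ)=0$ and satisfies

$$
\sum_jA_{kjq}\{e^{qw_j^*(z)}-1\}+q\sum_jc^*_{kjq}\,v_j(z)\,e^{qw_j^*(z)}=0 \tag{S4}
$$

for all $k$, $q$ and $z\in\mathcal G$. Fix $j$, and take an order with $\gamma_{jq}\ne0$ and $T^{\circ q}$ invertible. Multiplying (S4) by $(T^{\circ q})^{-1}$ shows that $v_j\theta_j^q$ lies in the span of $1,\theta_1^q,\ldots,\theta_d^q$ on $\mathcal G$.

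Normalize the true scale factors at $z_0$, and put $u_l=\log\theta_l$ and $u_0=0$. On any $d+2$ points of $\mathcal G$, form the determinant with columns

$$
e^{\lambda u_0},\ e^{\lambda u_1},\ \ldots,\ e^{\lambda u_d},\ v_je^{\lambda u_j}.
$$

It has at least $(2d+1)!\ge(d+2)!$ zeros, so it vanishes identically by (F2).

Each term of this determinant assigns a label in $\{0,\ldots,d\}$ to each point, with label $j$ used twice. By rational independence, the exponent of the term determines the labels. If $z$ and $z'$ receive label $j$, the total coefficient of that exponent is $\pm\{v_j(z)-v_j(z')\}$. Hence $v_j$ is constant on $\mathcal G$, and so it is zero. This holds for every $j$. Equation (S4) and the linear independence in Step 1 then give $A=0$.

*Step 3: conclusion.* A continuously differentiable map with injective derivative at a point has a Lipschitz inverse on the image of a small neighborhood. The coordinates of both $\psi_m$ and $\psi'_m$ converge to $(c^*,w^*)$. Their difference is therefore $O(\|F(\psi_m)-F(\psi'_m)\|)$. Finally, $T_{kj}^3=c_{kj3}/c_{jj3}$ and $c^*_{jj3}\ne0$. This contradicts the choice of the sequences. ∎

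*Proof of Theorem 4.* A sample cumulant is a polynomial in sample moments. Its influence function within a cell is a monic polynomial of degree $q$, whose variance is finite and positive under our conditions. The central limit theorem and the delta method show that each studentized contrast is asymptotically standard normal. Part (a) follows from Bonferroni's inequality.

Uniformly over $\psi\in\widehat\Psi(\alpha)$, we have $\|F(\psi)-F(\psi^*)\|=O_p(n^{-1/2})$. Lemma S4 gives the rate in part (b).

At level $1/n$, the normal quantile tends to infinity and is $O(\sqrt{\log n})$. Thus $\widehat\Psi(1/n)$ contains $\psi^*$ with probability tending to one, so no zero effect is selected. By Lemma S4, $T(\psi)$ converges to $T(\psi^*)$ uniformly over this set, in probability. Hence every nonzero effect is selected with probability tending to one. ∎

*Proof of Theorem 5.* (a) Under both sequences, each trait differs from its value at $a=0$ by at most $|a_n|$ times a fixed variable with all moments finite. The moments up to order $2Q$ therefore converge, and the corresponding powers are uniformly integrable. By Lindeberg's theorem, the studentized contrasts remain asymptotically standard normal.

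Under $\mathcal P'_{a_n}$, the true parameter is $\psi^*$, which gives the bound on the rejection probability. Under $\mathcal P_{a_n}$, the true parameter tends to $\psi^*$. Lemma S4 then gives

$$
\sup_{\psi\in\widehat\Psi(\alpha)}|T_{21}(\psi)^3-a_n^3|=O_p(n^{-1/2}).
$$

If $\sqrt n\,|a_n|^3\to\infty$, the value $T_{21}=0$ is excluded with probability tending to one.

(b) The sample of $(Z,X)$ has the same law in the two models. For the other sample, condition on $Z=z$. Adding a common independent variable cannot increase Hellinger distance. After rescaling, it thus suffices to compare $N+A$ with $N+A'$, where $N$ is standard normal and independent of $A$ and $A'$. Here $A$ and $A'$ have the same first two moments, and their sixth moments are $O(a^6)$.

Replace each of $A$ and $A'$ by zero when its absolute value exceeds one. This changes each law by $O(a^6)$ in total variation, and hence in squared Hellinger distance. It changes the first two moments by $O(a^6)$.

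Let $f$ and $g$ be the resulting densities of the two sums, and let $\phi$ be the standard normal density. Expanding $\phi(y-x)$ to second order in $x\in[-1,1]$ gives

$$
|f(y)-g(y)|\le C|a|^3(1+|y|)^3e^{|y|}\phi(y).
$$

Also $g(y)\ge e^{-|y|-1/2}\phi(y)$. Hence $\int(f-g)^2/g=O(a^6)$.

Since $\mathcal Z$ is finite, the squared Hellinger distance for one observation of $(Z,Y)$ is $O(a^6)$. For the full data it is $O(na_n^6)$, which tends to zero. The total variation distance therefore tends to zero as well. ∎
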